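\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\inProd}[2]{\langle #1 , #2 \rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\leQ}{\leq_{Q}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}

\title{The rate of approach of a weakly infeasible SDP and the degree of its sums of squares certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
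\maketitle

\begin{abstract}
Weak infeasibility of a linear matrix inequality over $n\times n$ matrices can be measured in two ways. The geometric measure is the exponent $\alpha$ such that the smallest violation among points of norm at most $R$ has order $R^{-\alpha}$. The algebraic measure is the level $\kappa$ of the problem in the sums of squares hierarchy of Klep and Schweighofer, for which the known general bound is exponential. We prove that every infeasible linear matrix inequality satisfies
\[
\alpha/2\;\leq\;\kappa\;\leq\;\lceil 16n^2(\alpha+1)\rceil .
\]
Hence a family of problems has certificates of polynomial degree exactly when its rates are polynomially bounded, whatever the length of facial reduction. For feasible problems, we obtain a similar relation between H\"olderian error bounds and real radical certificates. We also construct weakly infeasible problems with $\alpha\leq 1$ and $\kappa=\Omega(\log n)$, so some dependence on $n$ is necessary.
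\end{abstract}

\section{Introduction.}

Let $\mathbb{S}_n$ be the space of $n\times n$ real symmetric matrices and let $K_n$ be the cone of positive semidefinite ones. We consider the problem
\begin{equation}\label{lmi}
\text{find } x\in\R^m \quad\text{s.t.}\quad A(x)=A_0+x_1A_1+\dots+x_mA_m\in K_n,
\end{equation}
where $A_0,\dots,A_m\in\mathbb S_n$ and $A_1,\dots,A_m$ are linearly independent. In the notation of Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT} this is $(K_n,L,c)$, with $c=A_0$ and $L$ spanned by $A_1,\dots,A_m$. An infeasible problem is \emph{strongly infeasible} if $L+c$ is at positive distance from $K_n$, and \emph{weakly infeasible} otherwise.

There are two rather different accounts of weak infeasibility.
\begin{itemize}
\item The \emph{geometric} account describes how $L+c$ approaches $K_n$ at infinity. For instance, $n-1$ directions are always enough \cite{LMT}. The speed of this approach is a number $\alpha$: within the ball of radius $R$, the least distance from $A(x)$ to $K_n$ has order $R^{-\alpha}$.
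\item The \emph{algebraic} account refutes \eqref{lmi} by a polynomial identity
\begin{equation}\label{cert}
-1=\sum_j p_j(x)^2+\sum_j w_j(x)^TA(x)w_j(x).
\end{equation}
Klep and Schweighofer \cite{KS} proved that every infeasible problem has such a refutation. They classified problems by the least degree $\kappa$ needed for the $p_j$ and $w_j$, and showed that $\kappa\leq 2^{\min\{n-1,m\}}-1$.
\end{itemize}
Each of $\alpha$ and $\kappa$ is zero exactly for strongly infeasible problems, and it is easy to see that a fast approach forces a high degree. This paper is about the converse.

\medskip
{\it If $L+c$ approaches $K_n$ slowly, must there be a certificate of low degree?}
\medskip

\noindent
The usual construction gives no reason to expect one. It follows facial reduction and doubles the degree at each step, and a problem with $\alpha=1$ can have a long chain of such steps. Moreover, a bound on $\alpha$ is only a statement about the values of $A(x)$ at points, and inequalities that hold at all points need not have simple proofs by sums of squares.

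We show that the answer is nevertheless yes, up to a factor quadratic in the size. With no assumption besides infeasibility,
\[
\alpha/2\leq\kappa\leq\lceil 16\rho^2(\alpha+1)\rceil,\qquad \rho:=\min\{n,m+1\}
\]
(Theorem \ref{theo_main}). So a degree exponential in $n$ is needed only when the rate itself is exponential. The same argument applies to feasible problems. There, an error bound with exponent $1/q$ yields certificates of degree $O(\rho^2q)$ for all the implicit equations of the feasible set, and such certificates yield error bounds in return (Theorem \ref{theo_feas}). On the other hand, $\kappa$ is not bounded by any function of $\alpha$ alone (Theorem \ref{theo_lower}). We do not determine the best dependence on $n$, which lies between $\log n$ and $n^2$. Our bounds concern degrees only: the certificates have real coefficients and may have exponentially many terms.

Two tools are used for the upper bound. The first is a decomposition (Theorem \ref{theo_decomp}). It attaches a weight to each row of the matrix and converts a pointwise estimate into linear identities between entries. The second is a \emph{firing procedure}, which rewrites monomials by means of these identities. The procedure may run for very many steps, but it never raises the degree.

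We now discuss earlier work. Exact certificates of infeasibility of other kinds are given by Ramana \cite{Ramana}, by Liu and Pataki \cite{LP} and by Pataki and Touzov \cite{PT1}. Naldi and Sinn \cite{NS} study certificates through homogenization and compare them with \eqref{cert}. Sturm \cite{Sturm} bounded the exponent of the error bound in terms of the singularity degree; see \cite{SWW,NLL} for later developments. We are not aware of an earlier upper bound for $\kappa$ in terms of the actual rate of the instance.

Several ideas in the proofs have precedents. Averaging relations among the orders of magnitude of the entries of a semidefinite matrix appear in the tropical spectrahedra of Allamigeon, Gaubert and Skomra \cite{AGS} and in the analysis of large solutions by Pataki and Touzov \cite{PT2}. Our procedure is a variant of chip-firing \cite{Engel,BLS}. Obtaining sums of squares from midpoint relations between exponent vectors is the idea behind Reznick's mediated sets \cite{Reznick}. The form of the main theorem is modeled on complex geometry, where a growth estimate gives ideal membership at the cost of a factor depending on the dimension \cite{BS,Brownawell}. Finally, our lower bound combines a leading term argument, as used for stable quadratic modules \cite{Netzer}, with an order that is additive only on short vectors, in the spirit of Kraft, Pratt and Seidenberg \cite{KPS}.

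Section \ref{sec:measures} defines the two measures and states the results. Section \ref{sec:decomp} contains the decomposition. Section \ref{sec:firing} describes the firing procedure and proves the upper bounds. Section \ref{sec:lower} proves the lower bound and Section \ref{sec:conc} concludes.

\section{Two measures of weak infeasibility}\label{sec:measures}

\subsection{The rate and the level}

Norms are Euclidean for vectors and Frobenius for matrices. The letter $C$ stands for a positive constant which may depend on the problem and may change from line to line. We write $\F$ for the feasible set of \eqref{lmi} and
\[
\delta(x)=\max\{0,-\lambda_{\min}(A(x))\}
\]
for the violation at $x$. The function $\delta$ is convex and Lipschitz, and it agrees with $\dist(A(x),K_n)$ up to a factor $\sqrt n$.

We use two standard facts about semialgebraic sets \cite{BCR,vdD}.
\begin{enumerate}[(S1)]
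\item A semialgebraic function of $\eps>0$ either vanishes for all small $\eps$ or equals $\eps^h(c+o(1))$ as $\eps\to0$, with $h$ rational and $c\neq0$. In particular, it has a limit if it is bounded.
\item A semialgebraic family of nonempty sets has a semialgebraic selection.
\end{enumerate}

Suppose $\F=\emptyset$. Then $\min_{\norm{x}\leq R}\delta(x)$ is a positive, nonincreasing semialgebraic function of $R$. By (S1) it equals $R^{-\alpha}(c+o(1))$ as $R\to\infty$, with $\alpha\geq0$ and $c>0$. We call $\alpha$ the \emph{rate} of \eqref{lmi}. Equivalently, $\alpha$ is the least nonnegative number such that, for some $C$,
\begin{equation}\label{rate}
1\leq C\,\delta(x)(1+\norm{x})^{\alpha}\qquad\text{for all }x\in\R^m.
\end{equation}

Following \cite{KS}, let $M_N$ be the set of all finite sums
\[
\sum_jp_j^2+\sum_jw_j^TAw_j,
\]
where the polynomials $p_j\in\R[x]$ and the entries of the vectors $w_j\in\R[x]^n$ have degree at most $N$. The \emph{level} $\kappa$ is the least $N$ with $-1\in M_N$.

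\begin{proposition}\label{prop_easy}
If $-f\in M_N$, then $f(x)\leq C\delta(x)(1+\norm{x})^{2N}$ for all $x$.
\end{proposition}
\begin{proof}
We have $-f(x)\geq\sum_jw_j(x)^TA(x)w_j(x)\geq-\delta(x)\sum_j\norm{w_j(x)}^2$.
\end{proof}

\subsection{Statement of the results}

Recall that $\rho=\min\{n,m+1\}$.

\begin{theorem}\label{theo_main}
If \eqref{lmi} is infeasible, then $\alpha/2\leq\kappa\leq\lceil16\rho^2(\alpha+1)\rceil$.
\end{theorem}

When $\F\neq\emptyset$, the role of the constant $1$ is played by the affine functions $\ell$ that vanish on $\F$. The relation $-\ell^{2N}\in M_N$ is a real radical certificate of this vanishing.

\begin{theorem}\label{theo_feas}
Suppose that \eqref{lmi} is feasible. Let $q\geq1$ be real and let $N\geq1$ be an integer.
\begin{enumerate}
\item Suppose that $\dist(x,\F)^q\leq C\delta(x)$ in a neighborhood of some point of $\F$, and that $N\geq16\rho^2q$. Then $-\ell^{2N}\in M_N$ for every affine function $\ell$ that vanishes on $\F$.
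\item Suppose that $-\ell^{2N}\in M_N$ for every affine function $\ell$ that vanishes on $\F$. Then on each bounded set we have $\dist(x,\F)^{2N}\leq C\delta(x)$ for some $C$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{theo_lower}
For every $N\geq1$ there is a weakly infeasible problem with $n\leq2^{O(N)}$, $\alpha\leq1$ and $\kappa>N$. Its data have entries in $\{0,\pm1\}$ and are block diagonal with blocks of order at most two.
\end{theorem}

\begin{example}\label{ex_chain}
Fix $D\geq1$, put $x_0=1$ and $x_D=0$, and consider
\[
\begin{pmatrix}x_{j-1}&x_j\\x_j&x_{j+1}\end{pmatrix}\succeq0\qquad(-D<j<D).
\]
Starting from $x_D=0$ we obtain $x_{D-1}=0,\dots,x_0=0$ in $D$ steps, so the problem is infeasible. The numbers $\hat x_j=|x_j|+\delta(x)$ satisfy $\hat x_j^2\leq4\hat x_{j-1}\hat x_{j+1}$. Hence $1\leq C\hat x_{-D}\hat x_D$, which gives $\alpha\leq1$. Taking $x_j=t^j$ for $j<D$, with $t\to0$, shows that $\alpha=1$. Here $m=2D-1$. The general bound of \cite{KS} is $2^{2D-1}-1$, while Theorem \ref{theo_main} gives $\kappa\leq128D^2$.
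\end{example}

\section{A decomposition by rates.}\label{sec:decomp}

In this section we show that a pointwise estimate such as \eqref{rate} is always accounted for by linear identities among the entries of the matrix, in a suitable basis.

\subsection{Preliminaries}

It is convenient to work with a linear subspace $V\subseteq\mathbb S_{\bar n}$. For $0<\theta\leq1$, we say that a linear form $\ell$ on $V$ is \emph{$\theta$-small} if
\[
|\ell(X)|\leq C\eps^\theta\quad\text{whenever}\quad X\in V,\ \ \norm{X}\leq1,\ \ X+\eps I\succeq0,\ \ 0<\eps\leq1 .
\]
To problem \eqref{lmi} we associate the subspace $V_A\subseteq\mathbb S_{n+1}$ of all matrices
\[
X(x_0,x)=\begin{pmatrix}x_0A_0+\sum_{i\geq1}x_iA_i&0\\0&x_0\end{pmatrix}.
\]
The numbers $(x_0,x)$ are coordinates on $V_A$, so $\dim V_A=m+1$. An affine function $\ell(x)$ extends to a linear form $\ell(x_0,x)$ on $V_A$ with $\ell(1,x)=\ell(x)$.

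\begin{proposition}\label{prop_hom}
Let $\ell$ be affine and $q\geq1$. Suppose that
\begin{equation}\label{loj}
|\ell(x)|^q\leq C\delta(x)(1+\norm{x})^{q-1}\qquad\text{for all }x\in\R^m.
\end{equation}
Then $\ell(x_0,x)$ is $(1/q)$-small on $V_A$.
\end{proposition}
\begin{proof}
Let $\norm{X(x_0,x)}\leq1$ and $X(x_0,x)+\eps I\succeq0$. Then $(x_0,x)$ is bounded and $x_0\geq-\eps$. Put $t=x_0+2\eps>0$ and $x'=x/t$. The matrix $tA(x')$ differs from the upper left block of $X(x_0,x)$ by $2\eps A_0$, so $t\delta(x')\leq C\eps$. Also $t(1+\norm{x'})\leq C$. Multiplying \eqref{loj} at $x'$ by $t^q$ gives $|t\ell(x')|^q\leq C\eps$. Finally, $\ell(x_0,x)$ differs from $t\ell(x')=\ell(t,x)$ by $O(\eps)$.
\end{proof}

Given numbers $h_1,\dots,h_{\bar n}$, the \emph{weight} of the entry $X_{st}$ is $(h_s+h_t)/2$. We denote by $W_{<a}$ the space of symmetric matrices whose nonzero entries all have weight less than $a$. The space $W_{\leq a}$ is defined likewise.

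\subsection{The decomposition}

\begin{theorem}\label{theo_decomp}
Let $V\subseteq\mathbb S_{\bar n}$ be a subspace. After an orthogonal change of basis, there are $h_1,\dots,h_{\bar n}\in[0,1]$ with the following properties.
\begin{enumerate}
\item Let $a>0$ be one of the $h_i$ and let $J=\{i\mid h_i=a\}$. There is $S\in V^\perp$ whose entries of weight less than $a$ vanish and whose principal submatrix $S_{JJ}$ is positive definite.
\item Every $\theta$-small linear form is, on $V$, a linear combination of entries of weight at least $\theta$.
\item The $h_i$ take at most $\dim V$ distinct values smaller than $1$.
\item If $V$ contains a nonzero positive semidefinite matrix, then some $h_i$ is $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $0<\eps\leq1$ and $v\in\R^{\bar n}$ define
\[
P_\eps=\{X+\eps I\mid X\in V,\ \norm{X}\leq1,\ X+\eps I\succeq0\},\qquad f_v(\eps)=\max_{Y\in P_\eps}v^TYv .
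\]
The set $P_\eps$ is compact and convex, and $\eps\norm v^2\leq f_v(\eps)\leq2\norm v^2$. By (S1), for $v\neq0$ we have
\[
f_v(\eps)=\eps^{h(v)}(c_v+o(1))
\]
with $c_v>0$ and $h(v)\in[0,1]$ rational. The map $v\mapsto\sqrt{f_v(\eps)}$ is a norm. Therefore the sets $\{0\}\cup\{v\mid h(v)\geq a\}$ form a chain of subspaces. Choose an orthonormal basis $\e_1,\dots,\e_{\bar n}$ such that each of them is spanned by basis vectors, and put $h_i=h(\e_i)$. Then
\[
h(v)=\min\{h_i\mid v_i\neq0\}.
\]
Item 4 is now clear. Let $\Delta_\eps$ be the diagonal matrix with entries $\eps^{h_i/2}$. For $Y\in P_\eps$, the positive semidefinite matrix $\Delta_\eps^{-1}Y\Delta_\eps^{-1}$ has a bounded diagonal as $\eps\to0$, so it is bounded.

\smallskip
\emph{One curve attains all the rates.}
Let $\mathcal Z$ be the set of limits of $\Delta_\eps^{-1}Y(\eps)\Delta_\eps^{-1}$ over all semialgebraic curves $Y(\eps)\in P_\eps$. These limits exist by (S1), and $\mathcal Z$ is a nonempty convex set of positive semidefinite matrices. Let $\mathcal K$ be their common kernel.

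If $Y(\eps)$ has limit $Z$ in this sense, then $Y(\eps/2)+(\eps/2)I$ lies in $P_\eps$ and has a limit $Z'\succeq\Delta_{1/2}Z\Delta_{1/2}$. It follows that $\Delta_{1/2}\mathcal K\subseteq\mathcal K$. Suppose $\mathcal K\neq\{0\}$. Then $\mathcal K$ contains an eigenvector $v$ of $\Delta_{1/2}$, that is, a nonzero vector supported on $\{i\mid h_i=a\}$ for a single $a$. By (S2) there is a semialgebraic curve $Y(\eps)$ that attains $f_v(\eps)$. Its limit satisfies $v^TZv=\lim\eps^{-a}f_v(\eps)=c_v>0$, a contradiction.

So $\mathcal K=\{0\}$ and, by convexity, $\mathcal Z$ contains a positive definite matrix. Average the corresponding curve with $\eps I$. We obtain $\sigma>0$ and $X(\eps)\in V$ such that, for small $\eps$,
\begin{equation}\label{curve}
\norm{X(\eps)}\leq\tfrac12,\qquad X(\eps)+\eps I\succeq\sigma\Delta_\eps^2 .
\end{equation}

We will perturb this curve. Given $a>0$, pick $b\in(0,a)$ larger than every weight that is smaller than $a$. For fixed $W\in W_{<a}$ we have $\eps^b\Delta_\eps^{-1}W\Delta_\eps^{-1}\to0$. Hence, for small $\eps$,
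\begin{equation}\label{pert}
X(\eps)\pm\eps^bW+\eps I\succeq0 .
\end{equation}

\smallskip
\emph{Item 1.}
The matrices of $V^\perp$ whose entries of weight less than $a$ vanish form the subspace $(V+W_{<a})^\perp$. Suppose that none of them has $S_{JJ}\succ0$. By Gordan's Theorem, there is a nonzero $U\succeq0$ supported on $J\times J$ and orthogonal to that subspace. Thus $U+W\in V$ for some $W\in W_{<a}$. By \eqref{curve} and \eqref{pert}, for small $\eps$ the matrix
\[
Y=X(\eps)+\eps^b(U+W)+\eps I
\]
lies in $P_\eps$ and satisfies $Y\succeq\eps^bU$. Take $v$ supported on $J$ with $v^TUv>0$. Then $h(v)\leq b<a$, which contradicts $h(v)=a$.

\smallskip
\emph{Item 2.}
Let $\ell$ be $\theta$-small and $W\in V\cap W_{<\theta}$. Use \eqref{pert} with $a=\theta$. Both matrices $X(\eps)\pm\eps^bW$ have norm at most $1$ for small $\eps$, so $\eps^b|\ell(W)|\leq C\eps^\theta$. Since $b<\theta$, we get $\ell(W)=0$. In other words, $\ell$ vanishes on the common kernel in $V$ of the entries of weight at least $\theta$. So it is a linear combination of them.

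\smallskip
\emph{Item 3.}
Let $a=h_i<1$. It is enough to show that $V\cap W_{\leq a}\neq V\cap W_{<a}$. If the two were equal, the entry $X_{ii}$ would vanish on $V\cap W_{\leq a}$. On $V$ it would then be a linear combination of entries of weight larger than $a$. An entry of $X(\eps)$ of weight $\omega$ is $O(\eps^\omega)$, so we would have $X(\eps)_{ii}+\eps=o(\eps^a)$. This contradicts \eqref{curve}.
\end{proof}

\begin{example}
Consider the problem from \cite{LMT} that needs two directions,
\[
A(t,s)=\begin{pmatrix}t&1&s\\1&s&1\\s&1&0\end{pmatrix},\qquad
X=\begin{pmatrix}t&x_0&s&0\\x_0&s&x_0&0\\s&x_0&0&0\\0&0&0&x_0\end{pmatrix}.
\]
Here $(h_1,h_2,h_3,h_4)=(0,\frac12,1,\frac34)$. The identities $\inProd SX=0$ given by item 1 can be taken to be
\[
X_{22}=X_{13},\qquad X_{44}=X_{23},\qquad X_{33}=0 .
\]
The form $x_0$ is $\frac34$-small, and the rate is $\alpha=\frac13$.
\end{example}

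\section{Firing Procedure}\label{sec:firing}

Let $V\subseteq\mathbb S_{\bar n}$ be a subspace and fix $N\geq1$. A \emph{form} is a homogeneous polynomial on $V$. Let $Q$ be the convex cone of all finite sums $\sum_jw_j^TXw_j$, where the $w_j$ are vectors of forms of degree $N$. For forms $f,g$ of degree $2N+1$, we write $f\leQ g$ if $g-f\in Q$. Our goal is the following statement.

\begin{theorem}\label{theo_hom}
Let $\ell$ be a $\theta$-small linear form on $V$. If
\[
N\geq\frac{16\min\{\bar n-1,\dim V\}^2}{\theta},
\]
then $\tr(X)\,\ell^{2N}\leQ0$.
\end{theorem}

\subsection{The rewriting rules}

Note first that
\begin{equation}\label{psd}
\inProd SX\,p^2\in Q\qquad\text{for }S\succeq0\text{ and any form }p\text{ of degree }N .
\end{equation}
If $V$ contains no nonzero positive semidefinite matrix, then $V^\perp$ contains some $S\succeq I$. In that case $-\tr(X)=\inProd{S-I}X$ on $V$, and Theorem \ref{theo_hom} follows from \eqref{psd}.

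Otherwise, apply Theorem \ref{theo_decomp}. An orthogonal change of basis affects neither $Q$ nor the trace. Let
\[
0=a_0<a_1<\dots<a_r\leq1
\]
be the distinct values of the $h_i$, and put $J_k=\{i\mid h_i=a_k\}$. If $r=0$, then $\ell=0$ by item 2 and there is nothing to prove. Using item 3, we may therefore assume
\begin{equation}\label{rbound}
1\leq r\leq\min\{\bar n-1,\dim V\}.
\end{equation}

For $k\geq1$, let $S_k$ be the matrix of item 1 for $a=a_k$, scaled so that its $J_k\times J_k$ block is $\succeq I$. Define the linear forms
\[
d_0=\sum_{i\in J_0}X_{ii},\qquad d_k=\inProd{(S_k)_{J_kJ_k}}{X_{J_kJ_k}}\quad(1\leq k\leq r).
\]
We say that an entry $X_{st}$ has \emph{type} $(j,l)$, with $j\leq l$, if $s\in J_j$ and $t\in J_l$. Since $\inProd{S_k}X=0$ on $V$, we have the following rule.
\begin{quote}
(R) For $k\geq1$, the form $d_k$ is a linear combination of entries whose types $(j,l)$ satisfy $l>k$ and $a_j+a_l\geq2a_k$. In particular, $d_r=0$.
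\end{quote}

Two lemmas allow us to apply this rule inside a monomial.

\begin{lemma}\label{lem_power}
Let $1\leq B\leq N$, let $p$ be a form of degree $N-B$ and let $0\leq o\leq r$. If $f$ is a linear combination of the linear forms $y_1,\dots,y_E$, then
\[
d_of^{2B}p^2\leQ C\sum_{i=1}^Ed_oy_i^{2B}p^2 .
\]
\end{lemma}
\begin{proof}
The binary form $2^{2B-1}(s^{2B}+t^{2B})-(s+t)^{2B}$ is nonnegative, so it is a sum of squares. By induction on $E$, the form $C\sum_iy_i^{2B}-f^{2B}$ is a sum of squares for some $C$. Multiply it by $d_op^2$ and use \eqref{psd}.
\end{proof}

\begin{lemma}\label{lem_split}
Let $B$, $p$ and $o$ be as in Lemma \ref{lem_power}, and let $y$ be an entry of type $(j,l)$. Then
\[
2d_o\,y^{2B}p^2\ \leQ\ d_o^2\,d_j^Bd_l^{B-1}p^2+d_j^Bd_l^{B+1}p^2 .
\]
\end{lemma}
\begin{proof}
Let $y=X_{st}$ and let $f,g$ be forms of degree $N$. With $w=f\e_s-g\e_t$ we have $w^TXw=X_{ss}f^2-2yfg+X_{tt}g^2$, also when $s=t$. Both $d_j-X_{ss}$ and $d_l-X_{tt}$ are inner products of $X$ with positive semidefinite matrices. By \eqref{psd},
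\begin{equation}\label{amgm}
2yfg\leQ d_jf^2+d_lg^2 .
\end{equation}
Let $z$ be a form of degree $N-1$. The choices $(f,g)=(yz,d_jz)$ and $(f,g)=(d_lz,yz)$ give
\[
d_jy^2z^2\leQ d_l(d_jz)^2,\qquad d_ly^2z^2\leQ d_j(d_lz)^2 .
\]
Each of these replaces one factor $y^2$ by $d_jd_l$, and the result is again $d_j$ or $d_l$ times a square. So we can apply them alternately. For $0\leq i\leq N$ and $z$ of degree $N-i$, we obtain
\begin{equation}\label{alternate}
d_jy^{2i}z^2\leQ d_j(d_jd_l)^iz^2,\qquad d_ly^{2i}z^2\leQ d_l(d_jd_l)^iz^2 .
\end{equation}
Now \eqref{amgm} with $f=d_oy^{B-1}p$ and $g=y^Bp$ reads
\[
2d_oy^{2B}p^2\leQ d_jy^{2B-2}(d_op)^2+d_ly^{2B}p^2 .
\]
Applying \eqref{alternate} to the two terms on the right finishes the proof.
\end{proof}

\subsection{The procedure}

A \emph{state} is a vector $u=(u_0,\dots,u_r)$ of nonnegative integers with sum $2N+1$ and exactly one odd coordinate. We denote the index of that coordinate by $o(u)$, and we write $d^u=d_0^{u_0}\cdots d_r^{u_r}$. One may think of $u_k$ chips placed at the point $a_k$. The aim is to bring one chip to $a_r$, because then $d^u=0$.

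From now on $B=8r+1$. An index $k$ is \emph{full} in $u$ if $0<k<r$ and $u_k\geq2B+1$. Let $k(u)$ be the largest full index, with $k(u)=0$ if there is none.

\medskip\noindent
{\bf [Procedure Fire]}

{\bf Input:} a state $u$ with a full index.

{\bf Output:} a finite set of states, the \emph{successors} of $u$.
\begin{enumerate}
\item Set $k:=k(u)$ and $o:=o(u)$.
\item For each pair $j\leq l$ with $l>k$ and $a_j+a_l\geq2a_k$, output the two vectors
\begin{equation}\label{succ}
u'=u+B(\e_j+\e_l-2\e_k)\pm(\e_o-\e_l).
\end{equation}
\end{enumerate}

\begin{proposition}\label{prop_sound}
Each vector $u'$ in \eqref{succ} is a state, with $o(u')\in\{j,l\}$ and $k(u')\leq l$. If $d^{u'}\leQ0$ for all successors $u'$ of $u$, then $d^u\leQ0$.
\end{proposition}
\begin{proof}
Since $k$ is full, $u=\e_o+2B\e_k+2v$ for a nonnegative integer vector $v$. The two vectors in \eqref{succ} are
\[
2v+2\e_o+B\e_j+(B-1)\e_l\qquad\text{and}\qquad2v+B\e_j+(B+1)\e_l .
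\]
So they are states whose odd coordinate is $j$ or $l$.

Let $l<i<r$. Then $i>k$, so $i$ is not full in $u$. If $i\neq o$, then $u_i'=u_i\leq2B$. If $i=o$, then $u_i$ is odd, so $u_i\leq2B-1$ and again $u_i'\leq2B$. Hence $k(u')\leq l$.

Finally, $d^u=d_od_k^{2B}p^2$ with $p=d^v$. By (R), Lemma \ref{lem_power} and Lemma \ref{lem_split}, $d^u$ is $\leQ$ a nonnegative combination of the forms $d^{u'}$.
\end{proof}

The term $B(\e_j+\e_l-2\e_k)$ in \eqref{succ} spreads the chips without lowering their mean position. The term $\pm(\e_o-\e_l)$ may lower it. This second term is the price of working in a cone $Q$ in which constraints may be multiplied only by squares. We pay for it with a convex potential.

Let $\psi:[0,a_r]\to\R$ be the continuous piecewise linear function with $\psi(0)=0$ and slope $1+k/r$ on $[a_k,a_{k+1}]$. All its slopes lie in $[1,2]$. Put
\[
\Psi(u)=\sum_{k=0}^ru_k\psi(a_k),\qquad
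\Theta(u)=\Psi(u)-2|a_{o(u)}-a_{k(u)}|-2a_{k(u)} .
\]
Then
\begin{equation}\label{compare}
\Psi(u)-4\leq\Theta(u)\leq\Psi(u).
\end{equation}

\begin{proposition}\label{prop_progress}
If $u'$ is a successor of $u$, then $\Theta(u')>\Theta(u)$.
\end{proposition}
\begin{proof}
Keep the notation of \eqref{succ}, and put $s=a_l-a_k>0$, $o'=o(u')$ and $k'=k(u')$. Both $a_j$ and $a_l$ lie in $[a_k-s,a_k+s]$.

The slopes of $\psi$ are at least $1+k/r$ to the right of $a_k$, and at most $1+(k-1)/r$ to its left. As $\psi$ is increasing,
\[
\psi(a_j)+\psi(a_l)-2\psi(a_k)\geq s/r .
\]
Moreover, $|\psi(a_o)-\psi(a_l)|\leq2|a_o-a_k|+2s$. Therefore
\[
\Psi(u')\geq\Psi(u)+Bs/r-2|a_o-a_k|-2s .
\]
By Proposition \ref{prop_sound}, $|a_{o'}-a_k|\leq s$ and $a_{k'}\leq a_k+s$. Hence
\[
|a_{o'}-a_{k'}|+a_{k'}=\max\{a_{o'},\,2a_{k'}-a_{o'}\}\leq a_k+3s .
\]
Combining the last two displays gives $\Theta(u')\geq\Theta(u)+(B/r-8)s>\Theta(u)$.
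\end{proof}

\begin{proof}[Proof of Theorem \ref{theo_hom}]
We claim that $d^u\leQ0$ for every state $u$ with $\Theta(u)>4B(r-1)$. Suppose not. There are finitely many states, so we may take a counterexample $u$ with $\Theta(u)$ as large as possible. Then $u_r=0$, since otherwise $d^u=0$. If $u$ had no full index, then $\psi(a_0)=0$ and $\psi\leq2$ would give $\Psi(u)\leq4B(r-1)$, which is impossible by \eqref{compare}. So \textbf{Fire} applies to $u$. By Proposition \ref{prop_progress}, no successor of $u$ is a counterexample. Proposition \ref{prop_sound} then gives $d^u\leQ0$, a contradiction. This proves the claim.

By \eqref{psd} we have $\tr(X)\ell^{2N}\leQ\sum_od_o\ell^{2N}$. By item 2 of Theorem \ref{theo_decomp}, $\ell$ is a combination of entries whose types satisfy $a_j+a_l\geq2\theta$. Apply Lemmas \ref{lem_power} and \ref{lem_split} with $N$ in place of $B$ and with $p=1$. We find that $\tr(X)\ell^{2N}$ is $\leQ$ a nonnegative combination of forms $d^u$, where
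\[
u=2\e_o+N\e_j+(N-1)\e_l\quad\text{or}\quad u=N\e_j+(N+1)\e_l,\qquad a_j+a_l\geq2\theta .
\]
These are states. Since $\psi(t)\geq t$, they satisfy $\Psi(u)\geq2N\theta-1$. By \eqref{compare}, \eqref{rbound} and the assumption on $N$,
\[
\Theta(u)\geq2N\theta-5\geq32r^2-5>32r^2-28r-4=4B(r-1).
\]
The claim applies to all of them, and the theorem follows.
\end{proof}

\subsection{Certificates for the original problem}

\begin{corollary}\label{cor_affine}
If an affine function $\ell$ satisfies \eqref{loj} with $q\geq1$, and $N\geq16\rho^2q$, then $-\ell^{2N}\in M_N$.
\end{corollary}
\begin{proof}
Apply Proposition \ref{prop_hom} and Theorem \ref{theo_hom} to $V_A$, for which $\bar n-1=n$ and $\dim V_A=m+1$. As $x_0$ is a diagonal entry of $X$, we get
\[
x_0\ell^{2N}\leQ\tr(X)\ell^{2N}\leQ0 .
\]
The substitution $x_0=1$ maps $Q$ into $M_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo_main}]
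Inequality \eqref{rate} is \eqref{loj} with $\ell=1$ and $q=\alpha+1$. So the upper bound follows from Corollary \ref{cor_affine}. The lower bound is Proposition \ref{prop_easy} with $f=1$ and $N=\kappa$.
\end{proof}

For feasible problems we need one more observation. Let $H$ be the affine hull of $\F$ and let $\bar x$ be a relative interior point of $\F$. The kernel of $A(\bar x)$ is contained in the kernel of $A(x)$ for all $x\in\F$, hence for all $x\in H$. On the orthogonal complement of that kernel, $A(\bar x)\succeq\sigma I$ for some $\sigma>0$. Thus, after restriction to $H$ and to that complement, the problem is strictly feasible.

\begin{proof}[Proof of Theorem \ref{theo_feas}]
$(1)$ Suppose that the error bound holds in the ball of radius $\tau\leq1$ around $x^*\in\F$. Given $x\in\R^m$, put $t=\tau/(1+\norm{x-x^*})$ and $x'=x^*+t(x-x^*)$. Then $\ell(x')=t\ell(x)$, and $\delta(x')\leq t\delta(x)$ by convexity. Hence
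\[
t^q|\ell(x)|^q\leq C\dist(x',\F)^q\leq Ct\delta(x).
\]
This gives \eqref{loj}, and Corollary \ref{cor_affine} applies.

$(2)$ Let $x$ range over a bounded set and let $x'$ be its projection onto $H$. The space $H$ is defined by finitely many affine equations. Applying Proposition \ref{prop_easy} to their $2N$-th powers gives $\norm{x-x'}\leq C\delta(x)^{1/(2N)}$. Since $\delta$ is Lipschitz, also $\delta(x')\leq C\delta(x)^{1/(2N)}$. By the observation above, the point
\[
\frac{\sigma x'+\delta(x')\bar x}{\sigma+\delta(x')}
\]
is feasible, and its distance to $x'$ is at most $C\delta(x')$.
\end{proof}

We record two applications. The first says that, at the degree given by the error bound, the sums of squares dual has no duality gap for any linear objective.

\begin{corollary}
Under the assumptions of item 1 of Theorem \ref{theo_feas}, we have $f+\eps\in M_N$ for every affine function $f$ that is nonnegative on $\F$ and every $\eps>0$.
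\end{corollary}
\begin{proof}
Strong duality for the strictly feasible problem on $H$ gives $f=\lambda+\inProd SA+\ell$, where $\lambda\geq0$, $S\succeq0$ and $\ell$ is affine and vanishes on $H$. For large $C$, the univariate polynomial $\eps+t+Ct^{2N}$ is nonnegative, so it is a sum of squares. Substitute $t=\ell$ and add $-C\ell^{2N}\in M_N$.
\end{proof}

The second concerns polynomial inequalities $g_1(t)\geq0,\dots,g_s(t)\geq0$. Put $g_0=1$. The moment relaxation of order $k$ \cite{Lasserre} is a problem of the form \eqref{lmi}, with one variable $x_\beta$ for each nonconstant monomial $t^\beta$ of degree at most $2k$, and one block for each $g_j$. If this relaxation is only weakly infeasible, its dual provides no refutation of the system. The rate bounds how much further one has to go.

\begin{corollary}
Suppose that the moment relaxation of order $k$ is infeasible. Let $\alpha$ and $\rho$ refer to this relaxation, and put $N=\lceil16\rho^2(\alpha+1)\rceil$. Then $-1=\sum_{j=0}^s\sigma_jg_j$ for sums of squares $\sigma_j$ with $\deg(\sigma_jg_j)\leq2k(2N+1)$.
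\end{corollary}
\begin{proof}
Substitute $x_\beta=t^\beta$ in the certificate of Theorem \ref{theo_main}. The $j$-th block of $A$ becomes $g_jv_jv_j^T$, where $v_j$ is a vector of monomials, and its entries have degree at most $2k$.
\end{proof}

\section{The dependence on the size cannot be removed}\label{sec:lower}

In this section we prove Theorem \ref{theo_lower}. The problem has a chain of small variables and a chain of large ones. The exponents along the first chain grow slightly more slowly than those along the second, which keeps the rate below $1$. We show that polynomials of low degree cannot detect this difference.

\subsection{The problem}

Fix $N\geq1$. Let $M=4N+2$ and $b=C_0M$, where $C_0$ is a large absolute integer constant. Let $k$ be the least integer with $2^k>4N$, and put
\[
G=2^b-1,\qquad P=k2^b,\qquad D=bP,\qquad E=D-k .
\]
The variables are $y_0,\dots,y_D$ and $z_0,\dots,z_E$. Write $y_j^-=y_{j+1-b}$ if $b$ divides $j+1$, and $y_j^-=1$ otherwise. The constraints are
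\begin{equation}\label{hard}
\begin{pmatrix}y_0&1\\1&z_0\end{pmatrix}\succeq0,\quad
\begin{pmatrix}z_{i+1}&z_i\\z_i&1\end{pmatrix}\succeq0,\quad
\begin{pmatrix}y_{j+1}&y_j\\y_j&y_j^-\end{pmatrix}\succeq0,\quad
-y_D\geq0,
\end{equation}
for $0\leq i<E$ and $0\leq j<D$. The total order is $n=2(D+E)+3=2^{O(N)}$. Define
\[
\eta_{bp+i}=2^iG^p\qquad(p\geq0,\ 0\leq i<b).
\]
Thus $\eta_{j+1}=2\eta_j-\eta_{j+1-b}$ if $b$ divides $j+1$, and $\eta_{j+1}=2\eta_j$ otherwise.

\begin{proposition}\label{prop_hardrate}
Problem \eqref{hard} is weakly infeasible and has $\alpha\leq1$.
\end{proposition}
\begin{proof}
The blocks of order two force $y_0>0$ and then $y_j>0$ for all $j$, so the problem is infeasible. The point $y_j=t^{\eta_j}$, $z_i=t^{-2^i}$ satisfies all these blocks, and its violation $t^{\eta_D}$ tends to zero with $t$. So the problem is weakly infeasible.

Now take any point $x$ with $\eps=\delta(x)\leq1$, and write $\hat g=|g|+\eps$. A block with diagonal $g_1,g_2$ and off-diagonal entry $g_0$ gives $\hat g_0^2\leq4\hat g_1\hat g_2$. Consequently,
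\[
1\leq4\hat y_0\hat z_0,\qquad
\hat z_0^{\,2^E}\leq C\hat z_E\leq C(1+\norm x),\qquad
\hat y_{bp}^{\,G}\leq C\hat y_{b(p+1)}\quad(0\leq p<P).
\]
Also $\hat y_D\leq2\eps$. Together these give $1\leq C\eps(1+\norm x)^{G^P/2^E}$. Hence
\[
\alpha\leq G^P/2^E=2^k(1-2^{-b})^{k2^b}\leq1 .\qedhere
\]
\end{proof}

\subsection{An order on monomials of low degree}

Let $\Sigma_\nu$ be the set of sums of at most $\nu$ numbers of the form $\pm2^i$, with $i\in\mathbb Z$.

\begin{lemma}\label{lem_gap}
For $\nu\geq2$ there is $\vartheta\in[\frac12,\frac34]$ such that
\[
|Z-\vartheta T|\geq2^{-20\nu}\max\{|Z|,|T|\}\qquad\text{for all }Z,T\in\Sigma_\nu .
\]
\end{lemma}
\begin{proof}
Put $c=2^{-20\nu}$. Scaling by a power of two, we need only consider pairs with $\max\{|Z|,|T|\}\in(\frac12,1]$. Write $Z$ and $T$ with as few terms as possible. In such a representation the exponents are distinct, and terms with adjacent exponents have the same sign. So the absolute value of the number exceeds half that of its largest term, and all exponents are at most $0$.

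Delete the terms with exponent at most $-20\nu$. This gives $Z'$ and $T'$ within $2c$ of $Z$ and $T$. Each of $Z',T'$ takes at most
\[
2^\nu\sum_{i\leq\nu}\binom{20\nu}i\leq(40e)^\nu\leq2^{7\nu}
\]
values. If the desired inequality fails for some $\vartheta\in[\frac12,\frac34]$, then $|Z'-\vartheta T'|<5c$ and $|T'|\geq\frac14$. For each pair $(Z',T')$, this confines $\vartheta$ to an interval of length at most $40c$. The total length excluded is at most $40\cdot2^{-6\nu}<\frac14$.
\end{proof}

Define $\gamma>1$ by $G^\gamma=2^b$, and let $F(t)=\operatorname{sign}(t)|t|^\gamma$. Note that $\gamma-1\leq2^{1-b}$.

\begin{lemma}\label{lem_sparse}
Let $Y\neq0$ be a sum of at most $M$ numbers of the form $\pm\eta_j$. Then $F(Y)=T\,(1+O(M2^{-b/2}))$ for some $T\in\Sigma_{11M}$, with an absolute implied constant.
\end{lemma}
\begin{proof}
Group the terms as $Y=\sum_pY_pG^p$, where the $Y_p\in\Sigma_M$ are integers with $|Y_p|\leq MG$. The integers $T_p=\sum_{i\geq p}Y_iG^{i-p}$ satisfy $T_p=Y_p+GT_{p+1}$. Let $p$ be the largest index with $|T_p|>2^{b/2}$, or $p=0$ if there is none.

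Then $|T_{p+1}|\leq2^{b/2}\leq G$, and so $|T_{p+2}|=|T_{p+1}-Y_{p+1}|/G\leq2M$. In particular $T_{p+2}\in\Sigma_{2M}$. Multiplication by $G=2^b-1$ at most doubles the number of terms. Hence $T_{p+1}\in\Sigma_{5M}$ and $T_p\in\Sigma_{11M}$. Also $1\leq|T_p|\leq MG+G^2\leq G^3$.

The difference $Y-G^pT_p$ is zero if $p=0$, and is at most $MG^p$ in absolute value otherwise. So $Y=G^pT_p(1+\zeta)$ with $|\zeta|\leq M2^{-b/2}$, and
\[
F(Y)=2^{bp}T_p\cdot|T_p|^{\gamma-1}(1+\zeta)^\gamma .
\]
Since $1\leq|T_p|^{\gamma-1}\leq(2^b/G)^3=1+O(2^{-b})$, we can take $T=2^{bp}T_p$.
\end{proof}

Let $\vartheta$ be given by Lemma \ref{lem_gap} for $\nu=11M$. For an integer vector $\xi$ indexed by the variables, put
\[
Z(\xi)=\sum_i2^i\xi_{z_i},\qquad Y(\xi)=\sum_j\eta_j\xi_{y_j},\qquad\varphi(\xi)=Z(\xi)-\vartheta F(Y(\xi)).
\]
We call $\xi$ \emph{positive} in either of the following cases:
\begin{itemize}
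\item $\varphi(\xi)>0$;
\item $Z(\xi)=Y(\xi)=0$, $\xi\neq0$, and the last nonzero coordinate of $\xi$, in the order $y_0,\dots,y_D,z_0,\dots,z_E$, is positive.
\end{itemize}
Since $\varphi$ is odd, $\xi$ and $-\xi$ are never both positive.

\begin{proposition}\label{prop_order}
If $C_0$ is large enough, the following hold for vectors $\xi,\xi'$ of $1$-norm at most $M$.
\begin{enumerate}
\item If $\xi\neq0$, then $\xi$ or $-\xi$ is positive.
\item If $\xi$ and $\xi'$ are positive, then so is $\xi+\xi'$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $c=2^{-220M}$. Choose $C_0$ so that the relative error in Lemma \ref{lem_sparse} is at most $c/4$, and so that $9(\gamma-1)<c/2$. Lemmas \ref{lem_gap} and \ref{lem_sparse} then give
\begin{equation}\label{margin}
|\varphi(\xi)|\geq\tfrac c2\max\{|Z(\xi)|,|F(Y(\xi))|\}.
\end{equation}
So $\varphi(\xi)=0$ only if $Z(\xi)=Y(\xi)=0$, which proves item 1.

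Item 2 is immediate if $Z$ and $Y$ both vanish at one of the two vectors. Otherwise $\varphi(\xi)>0$ and $\varphi(\xi')>0$. Put $Y=Y(\xi)$, $Y'=Y(\xi')$ and $\Lambda=\max\{|F(Y)|,|F(Y')|\}$. If $\Lambda=0$, then $\varphi(\xi+\xi')=\varphi(\xi)+\varphi(\xi')>0$. Suppose $\Lambda>0$. For $|t|\leq2$ we have $|F(t)-t|\leq3(\gamma-1)$. Since $F$ is homogeneous, it follows that
\[
|F(Y+Y')-F(Y)-F(Y')|\leq9(\gamma-1)\Lambda<\tfrac c2\Lambda .
\]
By \eqref{margin}, $\varphi(\xi)+\varphi(\xi')\geq\frac c2\Lambda$. Hence $\varphi(\xi+\xi')>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo_lower}]
In view of Proposition \ref{prop_hardrate}, it remains to show that $-1\notin M_N$ for \eqref{hard}.

For monomials $\mu,\mu'$ of degree at most $2N+1$, write $\mu>\mu'$ if the exponent vector of $\mu/\mu'$ is positive. That vector has $1$-norm at most $M$, so this is a total order by Proposition \ref{prop_order}. It depends only on $\mu/\mu'$. Therefore leading terms are multiplicative as long as the degree stays at most $2N+1$.

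Consider a block of order two in \eqref{hard}, with diagonal $g_1,g_2$ and off-diagonal entry $g_0$. The exponent vector of $g_1g_2/g_0^2$ is positive. Indeed, for the first block $\varphi=1-\vartheta>0$. For the other blocks $Z=Y=0$ and the last nonzero coordinate is $1$.

Let $p,p'$ be nonzero polynomials of degree at most $N$, with leading monomials $\mu,\mu'$. We claim that $g_0\mu\mu'$ is smaller than at least one of $g_1\mu^2$ and $g_2\mu'^2$. If not, item 2 of Proposition \ref{prop_order} would show that the exponent vector of
\[
\frac{g_0\mu\mu'}{g_1\mu^2}\cdot\frac{g_0\mu\mu'}{g_2\mu'^2}=\frac{g_0^2}{g_1g_2}
\]
is positive or zero, which is false. Hence $g_1p^2+2g_0pp'+g_2p'^2$ has a positive leading coefficient. The same is clearly true of $g_1p^2$, $g_2p'^2$ and $p^2$.

Suppose now that $-1\in M_N$. Separating the blocks, we obtain an identity
\[
1+f_1+\dots+f_s=y_D\,f,
\]
where each $f_i$ has a positive leading coefficient and $\deg f\leq2N$. The largest leading monomial on the left cannot cancel, so the left side contains a monomial that is $\geq1$. However, the exponent vector $\xi$ of any monomial on the right has $Z(\xi)\leq2N\cdot2^E$ and $F(Y(\xi))\geq F(G^P)=2^D$. Thus
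\[
\varphi(\xi)\leq2N\cdot2^{D-k}-2^{D-1}<0 .
\]
So every monomial on the right is $<1$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conc}

We compared a geometric and an algebraic measure of weak infeasibility and showed that $\alpha+1$ and $\kappa+1$ agree up to a factor $O(n^2)$. The decomposition turns the rate into linear identities, and \textbf{Fire} turns those identities into a certificate without raising the degree. For feasible problems, the same argument relates error bounds to real radical certificates. When $\alpha$ is close to its largest possible value, the bound of \cite{KS} remains the better one.

Theorem \ref{theo_lower} shows that the factor $n^2$ cannot be replaced by $o(\log n)$. Its true order of growth is left open, as is the question of when the certificates can be taken to have polynomially many terms.

\begin{thebibliography}{99}\small

\bibitem{AGS} X.~Allamigeon, S.~Gaubert and M.~Skomra. Tropical spectrahedra. \emph{Discrete Comput. Geom.} 63 (2020), 507--548.

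\bibitem{BLS} A.~Bj\"orner, L.~Lov\'asz and P.~W. Shor. Chip-firing games on graphs. \emph{European J. Combin.} 12 (1991), 283--291.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BS} J.~Brian\c{c}on and H.~Skoda. Sur la cl\^oture int\'egrale d'un id\'eal de germes de fonctions holomorphes en un point de $\mathbb C^n$. \emph{C. R. Acad. Sci. Paris S\'er. A} 278 (1974), 949--951.

\bibitem{Brownawell} W.~D. Brownawell. Bounds for the degrees in the Nullstellensatz. \emph{Ann. of Math.} 126 (1987), 577--591.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{Engel} A.~Engel. The probabilistic abacus. \emph{Educ. Stud. Math.} 6 (1975), 1--22.

\bibitem{KS} I.~Klep and M.~Schweighofer. An exact duality theory for semidefinite programming based on sums of squares. \emph{Math. Oper. Res.} 38 (2013), 569--590. arXiv:1207.1691.

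\bibitem{KPS} C.~H. Kraft, J.~W. Pratt and A.~Seidenberg. Intuitive probability on finite sets. \emph{Ann. Math. Statist.} 30 (1959), 408--419.

\bibitem{Lasserre} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11 (2001), 796--817.

\bibitem{LP} M.~Liu and G.~Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. \emph{Math. Program.} 167 (2018), 435--480.

\bibitem{LMT} B.~F. Louren\c{c}o, M.~Muramatsu and T.~Tsuchiya. A structural geometrical analysis of weakly infeasible SDPs. \emph{J. Oper. Res. Soc. Japan} 59 (2016), 241--257.

\bibitem{NS} S.~Naldi and R.~Sinn. Conic programming: infeasibility certificates and projective geometry. arXiv:1810.11792.

\bibitem{Netzer} T.~Netzer. Stability of quadratic modules. \emph{Manuscripta Math.} 129 (2009), 251--271.

\bibitem{NLL} M.~Nishijima, G.~Li and B.~F. Louren\c{c}o. Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness. arXiv:2608.09013.

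\bibitem{PT1} G.~Pataki and A.~Touzov. An echelon form of weakly infeasible semidefinite programs and bad projections of the psd cone. arXiv:2110.11437.

\bibitem{PT2} G.~Pataki and A.~Touzov. How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041.

\bibitem{Ramana} M.~V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Math. Program.} 77 (1997), 129--162.

\bibitem{Reznick} B.~Reznick. Forms derived from the arithmetic-geometric inequality. \emph{Math. Ann.} 283 (1989), 431--464.

\bibitem{SWW} S.~Sremac, H.~J. Woerdeman and H.~Wolkowicz. Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357.

\bibitem{Sturm} J.~F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.} 10 (2000), 1228--1248.

\end{thebibliography}
\end{document}
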